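# Deep unfolding with a layerwise proximal loss: least action, acceleration and regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unfolded proximal gradient network can be trained by summing, over its layers, the objective that defines the proximal mapping of a convex penalty. Cui, Zhu, Cheng and Liang proposed this loss and analyzed the trained network as proximal gradient descent. We ask what the loss selects when it is minimized over all layers jointly. The answer is a different method, a least-action path driven by the normal operator $A^*A$. We determine its worst-case noise amplification, the depth it needs on a compact convex data set, and when the loss has a minimizer. If $A$ has closed range, the method is an order-optimal iterative regularization. Up to a logarithm, it then needs only the square root of the depth of any unfolded network with nonexpansive modules. For every operator with nonclosed range, there is a data set on which the termination criterion is never met and no layer reaches the optimal rate. Adding the residual to the loss of each layer gives both the optimal rate and the reduced depth for all operators.

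## 1 Introduction

Image reconstruction from incomplete or noisy measurements is usually ill-posed. Iterative regularization treats it by stopping an iteration at a step that depends on the noise level [2]. Such a method is judged by its final error and by the number of steps it takes. Under conditional stability, Landweber-type methods admit convergence rates [3]. For unconstrained linear problems, momentum can reduce the number of steps to its square root [4].

Deep unfolding turns a fixed number of steps into a network with trainable modules [5]. The penalty can also be learned. In particular, adversarial training is designed to produce the distance to the data manifold [6, 7]. Without paired images, an unfolded network can be trained by evaluating a variational objective at its output [8, 9].

Cui, Zhu, Cheng and Liang [1] use a different loss. Each module pays the objective of a proximal step, and these costs are added. Since each term is minimized by a proximal mapping, they assume that the trained modules are proximal mappings up to summable errors [1, Assumption 3.5]. Their regularization theory rests on this assumption.

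However, the output of one module determines the input of the next. An early module can therefore lower the sum by paying more than a proximal step would cost. This raises a question: *which method does the summed loss train, and is it still a regularization method?*

The closest earlier results correspond to the case $A=0$. The loss is then a regret functional of Casgrain and Kratsios [10], whose minimizers decrease a differentiable strictly convex objective at rate $O(k^{-2})$. Its optimality condition is a second-order monotone difference inclusion [11, 12]. So it is known that such functionals can accelerate, and we borrow from that literature the idea of taking second differences of a distance. An inverse problem adds three difficulties: noise acts at every layer, the data step changes the potential, and the modules do not see the measurement. Our contributions are the following.

- We identify the limit of every minimizing sequence of networks. For underdetermined problems in finite dimensions, with a kernel of dimension at least two, a minimizer always exists if and only if the data step is a projection.
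- We prove that layer $k$ of a depth-$K$ network amplifies noise by at most a constant times $k\sqrt{\log(\mathrm eK/k)}$. This is sharp for all $k$ and $K$.
- We determine the required depth, up to a logarithm and a constant change of accuracy, for every compact convex set on which $A$ is injective.
- We prove that the termination criterion of [1] gives an order-optimal method on all admissible data sets if and only if $A$ has closed range. One extra term in the loss removes this restriction.

Section 2 fixes the setting and Section 3 states the results. Section 4 gives an explicit example, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Background

### 2.1 Unfolding with a Layerwise Loss

Let $A:X\to Y$ be a nonzero linear operator between real separable Hilbert spaces, with $\|A\|\le1$. We recover $x^\dagger$ from data $y^\delta$ with $\|y^\delta-Ax^\dagger\|\le\delta$. A step size $\eta\in(0,1]$ is absorbed by multiplying $A$, the data and $\delta$ by $\sqrt\eta$. After this rescaling, put
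$$B=A^*A,\qquad C=I-B.$$
For a measurement $y$, the unfolded network with modules $S_k:X\to X$ is
$$x_0=Ry,\qquad \xi_k=Cx_{k-1}+A^*y,\qquad x_k=S_k(\xi_k),\qquad 1\le k\le K. \tag{2.1}$$
We allow $R=0$ and, if $A$ has closed range, the choice $R=A^\dagger$ of [1].

Let $\mathcal F$ be the set of nonnegative convex 1-Lipschitz penalties. For $f\in\mathcal F$ and $\lambda\in\{0,1\}$, define the *action*
$$\mathcal E_\lambda(x_1,\dots,x_K;y)=\sum_{k=1}^K\Big[\tfrac12\|x_k-\xi_k\|^2+f(x_k)+\tfrac\lambda2\|Ax_k-y\|^2\Big].$$
The training loss $J_\lambda(S)$ is its mean along (2.1), under a measurement distribution $\mathbb P_y$ with finite second moment. The loss in [1, Algorithm 1] is $J_0$, and $J_1$ is our modification. Proximal gradient descent (PGD) is the choice $S_k=\operatorname{prox}_f$.

### 2.2 Convex Data Sets

For convergence questions we use the setting of [1]. The learned penalty is the distance $d_{\mathcal M}$ to a data set $\mathcal M$ with the following property.

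**Assumption 2.1.** The set $\mathcal M$ is compact and convex, and $\mathcal M\cap\{x:Ax=Ax^\dagger\}=\{x^\dagger\}$.

In the rescaled variables, the termination criterion of [1] stops at the first $k_*\ge1$ with
$$\|Ax_{k_*}-y^\delta\|^2+\eta\,d_{\mathcal M}(x_{k_*})\le\tau^2\delta^2. \tag{2.2}$$

For $T\in\{A,B\}$, define a modulus of continuity and a condition number:
$$\omega_T(\delta)=\sup\{\|d\|:d\in\mathcal M-x^\dagger,\ \|Td\|\le\delta\},$$
$$\kappa_T(\varepsilon)=\sup\{\|d\|/\|Td\|:d\in\mathcal M-x^\dagger,\ \|d\|\ge\varepsilon\}.$$
An empty supremum in $\kappa_T$ is taken to be 1. By compactness, $\kappa_T(\varepsilon)$ is finite and $\omega_T(\delta)\to0$ as $\delta\to0$. By convexity, $\omega_T(t\delta)\le t\omega_T(\delta)$ for $t\ge1$.

An error of order $\omega_A(\delta)$ is optimal, because the data cannot distinguish $x^\dagger$ from some point of $\mathcal M$ at that distance.

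Since $\|Ad\|^2\le\|d\|\|Bd\|$, we always have $\kappa_A\le\kappa_B\le\kappa_A^2$. If $A$ has closed range, then $\|Ad\|\le\|A^\dagger\|\|Bd\|$, and hence
$$\kappa_B\le\|A^\dagger\|\kappa_A,\qquad \omega_B\le\|A^\dagger\|\omega_A. \tag{2.3}$$

### 2.3 Nonexpansive Modules

Expanding the square and using $\|A\|\le1$ gives the standard Landweber estimate
$$\|Cd+A^*n\|^2\le\|d\|^2-\|Ad\|^2+\|n\|^2. \tag{2.4}$$
Thus any network with nonexpansive modules satisfies
$$\|x_k(y)-x_k(y')\|^2\le(\|R\|^2+k)\|y-y'\|^2. \tag{2.5}$$
This class contains PGD, even with a different convex penalty in each layer. It will be our benchmark.

## 3 The Jointly Trained Network for Inverse Problems

### 3.1 What the Training Procedure Learns

For given $x_0$ and $y$, the action is strongly convex on $X^K$. We call its minimizer $\hat x=(\hat x_1,\dots,\hat x_K)$ the *least-action path*, and write $\hat x(y)$ when $x_0=Ry$. With $u_k=x_k-\xi_k$ and $u_{K+1}=0$, it is characterized by
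$$Cu_{k+1}-u_k-\lambda A^*(Ax_k-y)\in\partial f(x_k),\qquad1\le k\le K. \tag{3.1}$$
PGD instead satisfies $-u_k\in\partial f(x_k)$.

Write $\Delta^2x_k=x_{k+1}-2x_k+x_{k-1}$. For $\lambda=0$ and $k<K$, condition (3.1) becomes
$$C\Delta^2x_k\in\partial\Big(f+\tfrac12\|A^*(A\,\cdot-y)\|^2\Big)(x_k).$$
This equation is of second order, and its potential contains the residual of the *normal* equation. The first feature causes the acceleration below, and the second causes the loss of accuracy.

The least-action path uses $y$ at every layer, whereas $S_k$ receives only $\xi_k$. This restriction does not change the infimum of the loss.

**Theorem 3.1.** *Let $f\in\mathcal F$ and $\lambda\in\{0,1\}$. The infimum of $J_\lambda$ over Borel modules and its infimum over Lipschitz modules both equal*
$$J_\lambda^*=\mathbb E\,\mathcal E_\lambda(\hat x(y);y).$$
*If $\dim X<\infty$, the same holds for ReLU network modules. Every network with $J_\lambda(S)\le J_\lambda^*+\varepsilon$ satisfies*
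$$\mathbb E\|x_k-\hat x_k(y)\|^2\le2k\varepsilon,\qquad1\le k\le K.$$

The proof lets each module encode the measurement in a small perturbation of its output. This is signalling of the kind found by Witsenhausen [13].

We call $y\mapsto\hat x(y)$ the *trained network*. This map is continuous, so training determines it on the support of $\mathbb P_y$. Outside that support, our statements concern the extension defined by (3.1).

### 3.2 Stability in Testing

In this subsection $\lambda=0$. The lower bounds use the condition
$$\dim X<\infty,\qquad\dim\ker A\ge2,\qquad R=A^\dagger, \tag{U}$$
which covers undersampled MRI. A penalty is *polyhedral* if it is a maximum of finitely many affine functions. Input-convex ReLU networks represent all such penalties.

**Theorem 3.2.** *(a) For every $f\in\mathcal F$, the least-action paths with inputs $(x_0,y)$ and $(x_0',y')$ satisfy*
$$\|\hat x_k-\hat x_k'\|\le2\|x_0-x_0'\|+16\,k\sqrt{\log(\mathrm eK/k)}\,\|A^*(y-y')\|,\qquad 1\le k\le K.$$

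*(b) Suppose (U) holds. For every $K$ there are a polyhedral $f\in\mathcal F$ and measurements with $A^*y\ne A^*y'$ such that*
$$\|P_{\ker A}(\hat x_k(y)-\hat x_k(y'))\|\ge\tfrac1{14}\,k\sqrt{\log(\mathrm eK/k)}\,\|A^*(y-y')\|,\qquad 1\le k\le K.$$

In contrast to (2.5), the worst-case sensitivity of a fixed layer grows without bound as layers are added after it.

We next determine when the infimum of the loss is attained.

**Theorem 3.3.** *(a) Suppose $B$ is a projection. For every $f\in\mathcal F$ and every $K$, there are modules with Lipschitz constant at most $18\sqrt{\log(\mathrm eK)}$ that produce $\hat x(y)$ for all $y$. Under (U), this order cannot be improved.*

*(b) Suppose (U) holds and $B$ is not a projection. For all sufficiently large $K$, there are a polyhedral $f\in\mathcal F$ and a two-point distribution $\mathbb P_y$ for which $J_0$ has no minimizer. Moreover, for some $c>0$ and all small $\varepsilon>0$, the inequality $J_0(S)\le J_0^*+\varepsilon$ forces $\operatorname{Lip}(S_2)\ge c\,\varepsilon^{-1/2}$.*

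For subsampled Fourier measurements, case (a) is the step size $\eta=1$. Every smaller step size falls under case (b).

### 3.3 Convergence and Regularity

From now on $f=d_{\mathcal M}$. We put $T=B$ if $\lambda=0$, and $T=A$ if $\lambda=1$. The first estimate is uniform in the depth.

**Theorem 3.4.** *Suppose Assumption 2.1 holds and $\|x_0-x^\dagger\|\le D$, where $D\ge1$. Let $0<\varepsilon\le1$ satisfy $\varepsilon\ge2\delta+2\omega_T(\delta)$, and set*
$$N_T(\varepsilon)=6\sqrt D\,\kappa_T(1)+9\sum_{j\ge0,\ 2^j\varepsilon\le1}\kappa_T(2^j\varepsilon).$$
*Then $\|\hat x_k(y^\delta)-x^\dagger\|\le5\varepsilon$ whenever $N_T(\varepsilon)\le k\le K$.*

In particular, the error tends to zero as $k\to\infty$ and $\delta\to0$, with no coupling between the two limits.

Suppose, for example, that $\omega_A(\delta)=O(\delta^\alpha)$ with $0<\alpha<1$. For large $k$ and small $\delta$, the error is
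$$O\big(k^{-\beta/(1-\beta)}+\delta^\beta\big),\qquad
\beta=\begin{cases}\alpha,&\text{if $A$ has closed range or $\lambda=1$},\\ \alpha/(2-\alpha),&\text{otherwise.}\end{cases} \tag{3.2}$$

To compare depths, suppose $A$ is injective on $\mathcal M$. Let $\bar\kappa_T$ be the supremum of $\kappa_T$ over $x^\dagger\in\mathcal M$. Let $K_\lambda(\varepsilon)\ge1$ be the least depth at which the last layer of the trained network recovers every point of $\mathcal M$ from clean data with error at most $\varepsilon$. Let $K_{\rm ne}(\varepsilon)\ge1$ be the least depth at which *some* network with nonexpansive modules does so.

**Theorem 3.5.** *Let $A$ be injective on the compact convex set $\mathcal M$, and let $0<\varepsilon\le1$. With a constant $c$ that depends only on $\sup_{x\in\mathcal M}\|x\|$,*
$$\tfrac1{32}\bar\kappa_B(4\varepsilon)-\|R\|^2\le K_0(\varepsilon)\le c\,\bar\kappa_B(\varepsilon/5)\log(2/\varepsilon),$$
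$$\tfrac14\bar\kappa_A(4\varepsilon)^2-\|R\|^2\le K_{\rm ne}(\varepsilon)\le c\,\bar\kappa_A(\varepsilon)^2\log(2/\varepsilon),$$
$$K_1(\varepsilon)\le c\,\bar\kappa_A(\varepsilon/5)\log(2/\varepsilon).$$

If $A$ has closed range, these bounds and (2.3) give
$$K_0(20\varepsilon)\le c'\sqrt{K_{\rm ne}(\varepsilon)}\,\log(1/\varepsilon),\qquad\varepsilon\le1/20.$$
The constant $c'$ depends only on $c$ and $\|A^\dagger\|$. It does not depend on the dimension or on the shape of $\mathcal M$. For $K_1$, the same comparison holds for every $A$, with a constant that depends only on $c$ and $\|R\|$.

Our last result settles when the termination criterion works.

**Theorem 3.6.** *(a) Suppose Assumption 2.1 holds, together with one of the following:*

- *$\lambda=0$, $A$ has closed range and $\tau>\|A\|\|A^\dagger\|$;*
- *$\lambda=1$ and $\tau>\sqrt{3/2}$.*

*Put $\Omega=\delta+\omega_A(\delta)$. There are $c,\delta_0>0$, independent of $K$ and of the noise, with the following property. If $0<\delta\le\delta_0$ and*
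$$K\ge k_\delta:=c\,\frac\Omega\delta\log\frac2\Omega,$$
*then the trained network meets (2.2) at a layer $k_*\le k_\delta$, and $\|\hat x_{k_*}-x^\dagger\|\le c\,\Omega$.*

*(b) Let $\lambda=0$, $R=0$ and $0<\alpha<1$, and let $A$ be any operator with nonclosed range. There is a compact convex set $\mathcal M$ with*
$$\|x-x'\|\le2\|A(x-x')\|^\alpha\qquad(x,x'\in\mathcal M),$$
*a point $x^\dagger\in\mathcal M$, and data $y_j$ with $0<\delta_j=\|y_j-Ax^\dagger\|\to0$, such that for all $j$, all $K$ and all $k\le K$,*
$$\|A\hat x_k(y_j)-y_j\|\ge j\,\delta_j,\qquad\|\hat x_k(y_j)-x^\dagger\|\ge\delta_j^{\frac\alpha{2-\alpha}+\frac1j}.$$

Part (a) gives $k_*=o(\delta^{-1})$, whereas the argument in [1, Proposition 3.7] gives $O(\delta^{-2})$ for PGD. For Fourier subsampling, any $\tau>1$ is admissible.

In part (b), the criterion is never met once $j>\tau$. No other stopping rule can recover the optimal order $\delta^\alpha$, because the error bound holds at every layer of every depth. The exponent $\alpha/(2-\alpha)$ in (3.2) is therefore sharp.

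## 4 An Explicit Example

Let $A:\mathbb R^2\to\mathbb R$ read the first coordinate, and let $v=(\sin\vartheta,\cos\vartheta)$ with $0<\vartheta<\pi/2$. Take $x_0=0$, $x^\dagger=v/8$ and $\mathcal M=[0,x^\dagger]$, with clean data and $\lambda=0$. Define $\theta>0$ by $2\sinh(\theta/2)=\tan\vartheta$. Substitution in (3.1), and a direct computation for PGD, give
$$x^\dagger-\hat x_k=\frac{\cosh((K+\frac12-k)\theta)}{\cosh((K+\frac12)\theta)}\,x^\dagger,\qquad x^\dagger-x_k^{\rm PGD}=(\cos\vartheta)^{2k}x^\dagger.$$
For $\vartheta=0.01$, a relative error of $1\%$ takes about 530 trained layers and about 46,000 PGD steps.

## 5 Conclusion

Joint minimization of the layerwise proximal loss produces a least-action method governed by $A^*A$. With closed range, it keeps the optimal accuracy at about the square root of the depth of PGD. With nonclosed range, it can lose the optimal accuracy. A residual term in each layer repairs this.

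These results concern global minimization over expressive modules with the penalty held fixed. They count layers and do not bound the size of a module. If the inputs $\xi_k$ are treated as constants during training, the target of each module is again the proximal mapping. We have not analyzed the dynamics of the adversarial updates, or the supervised term that [1] adds in its experiments.

## Appendix

### Two auxiliary lemmas

Given $d_0,\dots,d_K\in X$ and $n\in Y$, we use the notation
$$g=A^*n,\qquad u_k=d_k-Cd_{k-1}-g,\qquad w_k=Cu_{k+1}-u_k,\qquad r_k=\|C^{1/2}d_k\|,$$
with $u_{K+1}=0$ and $r_{K+1}=r_K$. Since $I+C^2=2C+B^2$,
$$w_k=C\Delta^2d_k-B(Bd_k-g)\quad(k<K),\qquad w_K=C(d_{K-1}-d_K)-(Bd_K-g). \tag{A.1}$$
Since $0\le C\le I$ and $B+C=I$,
$$r_k\le\|d_k\|\le r_k+\|Bd_k\|. \tag{A.2}$$

**Lemma A.1.** *Put $G_k=\langle Bd_k-g,Bd_k\rangle$ and $H_k=\langle Bd_k-g,d_k\rangle=\langle Ad_k-n,Ad_k\rangle$. Then*
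$$r_k\Delta^2r_k\ge\langle w_k,d_k\rangle+\begin{cases}G_k,&1\le k<K,\\H_K,&k=K.\end{cases}$$

*Proof.* Pair (A.1) with $d_k$ and use $\langle Cd_j,d_k\rangle\le r_jr_k$. ∎

The second lemma realizes a prescribed difference of two paths.

**Lemma A.2.** *Suppose (U) holds and $\lambda=0$. Let $p\in\ker A$ and $h$ be unit vectors, with $Bh=bh$ and $b>0$. Let real sequences $(s_k)$ and $(\rho_k)$ satisfy $s_0=1$, $\rho_0=0$ and $\rho_{K+1}=\rho_K$. Put*
$$m_k=s_k\big[(1-b)\Delta^2s_k+b^2(1-s_k)\big]\quad(k<K),$$
$$m_K=s_K\big[(1-b)(s_{K-1}-s_K)+b(1-s_K)\big].$$
*Assume that*
$$m_k+\rho_k\Delta^2\rho_k\ge0,\qquad1\le k\le K. \tag{A.3}$$
*Then there are a polyhedral $f\in\mathcal F$ and $\gamma>0$ such that $\hat x_k(\gamma Ah)-\hat x_k(0)=\gamma(s_kh+\rho_kp)$ for all $k$.*

*Proof.* Take $d_k=s_kh+\rho_kp$ and $n=Ah$. By (A.1), condition (A.3) says that $\langle w_k,d_k\rangle\ge0$. Choose a unit vector $q\in\ker A$ orthogonal to $p$. It is orthogonal to all $d_k$ and $w_k$. Set
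$$a=\cosh(K+\tfrac12),\qquad t_k=a-\cosh(K+\tfrac12-k),\qquad\varphi(t)=(\cosh1-1)(t-a)^2.$$
Then $0=t_0<t_1<\dots<t_K=t_{K+1}$ and $\Delta^2t_k=\varphi'(t_k)$.

For $\gamma>0$ and $1\le k\le K$, define the affine functions
$$\ell_k(x)=\varphi(t_k)+\varphi'(t_k)(\langle x,q\rangle-t_k),\qquad\tilde\ell_k(x)=\ell_k(x)+\gamma\langle w_k,x\rangle.$$
Let $f$ be the maximum of these functions and 0.

By strict convexity, $\ell_j(t_kq)<\varphi(t_k)$ for $j\ne k$. Thus $\ell_k$ attains the maximum at $t_kq$. At the point $t_kq+\gamma d_k$, the function $\ell_j$ has the value $\ell_j(t_kq)$, and $\tilde\ell_j$ has the value $\ell_j(t_kq)+\gamma^2\langle w_j,d_k\rangle$. For small $\gamma$, the maximum there is therefore attained by $\tilde\ell_k$. Hence
$$(\Delta^2t_k)q\in\partial f(t_kq),\qquad(\Delta^2t_k)q+\gamma w_k\in\partial f(t_kq+\gamma d_k).$$
These are the conditions (3.1) for the measurements $0$ and $\gamma Ah$, whose initial points are $0$ and $\gamma h$.

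Finally, replace $f$ by $\sigma^2f(\cdot/\sigma)$ and multiply the paths and measurements by $\sigma>0$. This preserves (3.1), and makes the penalty 1-Lipschitz for small $\sigma$. ∎

### The proof of Theorem 3.1

The map from $(x_k)$ to $(u_k)=(x_k-\xi_k)$ is an affine isomorphism of $X^K$. In these variables, the action is $\frac12\sum_k\|u_k\|^2$ plus a continuous convex function. Therefore
$$\mathcal E_\lambda(x;y)-\mathcal E_\lambda(\hat x;y)\ge\tfrac12\sum_k\|u_k-\hat u_k\|^2.$$
Also $x_k-\hat x_k=\sum_{j\le k}C^{k-j}(u_j-\hat u_j)$. This proves $J_\lambda\ge J_\lambda^*$ and, by the Cauchy–Schwarz inequality, the error estimate. It remains to approach $J_\lambda^*$.

Put $z=A^*y$. The initial point is $0$ or $B^\dagger z$. Up to a constant, the action is thus a fixed strongly convex function of the path plus a linear term that depends boundedly and linearly on $z$. So $\hat x$ is a Lipschitz function of $z\in X$. The first input determines $z$, since $z=\xi_1$ if $R=0$ and $z=B\xi_1$ if $R=A^\dagger$.

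If $C=0$, every input equals $z$, and Lipschitz modules produce $\hat x$ exactly. Otherwise, choose $v$ with $\|Cv\|=1$ and a Borel isomorphism $\iota:X\to[0,1)$. For $t>0$, set
$$a_k=\langle C\hat x_k+z,v\rangle,\qquad a_k^t=t\big(\lfloor a_k/t\rfloor+\iota(z)\big),\qquad x_k^t=\hat x_k+(a_k^t-a_k)Cv.$$
Then $\|x_k^t-\hat x_k\|\le t$ and $\langle Cx_k^t+z,v\rangle=a_k^t$. Along this path, the fractional part of $\langle\xi_{k+1},v\rangle/t$ equals $\iota(z)$. Every input therefore determines $z$ in a Borel way, and Borel modules produce $x^t$. The mean action is continuous on $L^2(\mathbb P_y;X^K)$, so their loss tends to $J_\lambda^*$ as $t\to0$.

Now replace the modules one at a time, starting with the last. If $S_{k+1},\dots,S_K$ are Lipschitz, the loss is continuous in $S_k\in L^2(\operatorname{law}\xi_k;X)$. Lipschitz maps are dense in this space, so each replacement costs arbitrarily little. In finite dimensions, compactly supported continuous piecewise affine maps are also dense, and they are ReLU networks. ∎

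### The proof of Theorem 3.2

(a) Take $d_k=\hat x_k-\hat x_k'$ and $n=y-y'$. By (3.1) and monotonicity of $\partial f$, we have $\langle w_k,d_k\rangle\ge0$. Divide $(d_k)$ and $n$ by any positive number that is at least $\|g\|$. It then suffices to prove the bound with $\|g\|$ replaced by 1, assuming $\|g\|\le1$.

Put $q_k=\|Bd_k\|$. Then $G_k\ge q_k^2-q_k$, and (A.2) gives $H_K\ge q_K^2-q_K-r_K$. In this proof only, redefine $r_{K+1}=r_K+1$. Lemma A.1 then yields
$$r_k\Delta^2r_k\ge q_k^2-q_k\ge-\tfrac14,\qquad1\le k\le K. \tag{A.4}$$

Let $v_j=r_{j+1}-r_j$, so that $v_K=1$. Suppose $V=v_j>2$, and let $l>j$ be the first index with $v_l\le V/2$. For $1\le i\le l-j$ we have $r_{j+i}\ge r_j+iV/2$. Dividing (A.4) by $r_{j+i}$ and summing gives
$$\frac V2\le v_j-v_l\le\sum_{i=1}^K\frac1{4r_j+2iV},\qquad\text{so}\qquad V^2\le\sum_{i=1}^K\frac1{i+2r_j/V}. \tag{A.5}$$

Fix $k$ and put $L=2\sqrt{\log(\mathrm eK/k)}\ge2$. The last sum is at most $\log(\mathrm eK)\le k^2L^2$. Thus $v_j\le kL$ for all $j$.

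Moreover, $r_j\ge kL$ implies $v_j\le L$. Otherwise $V=v_j>L$, and (A.5) would give
$$V^2\le\log\Big(1+\frac{KV}{2kL}\Big)\le\log\frac Kk+\frac V{2L}\le\frac{V^2}4+\frac{V^2}8.$$
It follows that $r_{j+1}\le\max\{2kL,r_j+L\}$. Hence $r_j\le\Lambda:=r_0+4kL$ for $j\le k+1$.

By (A.4), $q_k^2-q_k\le2r_k(\Lambda-r_k)\le\Lambda^2/2$. Since $\Lambda\ge8$, we get $q_k\le\Lambda$. Now (A.2) gives $\|d_k\|\le2\Lambda\le2\|d_0\|+8kL$, as required.

(b) Take any positive eigenvalue $b$ of $B$. In Lemma A.2, let $s_k=\frac12$ for $k\ge1$, so that $m_k\ge b^2/4$. Put
$$L_i=\sqrt{\log(\mathrm e(K+1)/i)},\qquad\rho_k=\frac b2\sum_{i=1}^k(L_i-1).$$
Then $\rho_{K+1}=\rho_K$. Since $k^k/k!\le\mathrm e^k$, the mean of $L_1^2,\dots,L_k^2$ is at most $L_k^2+1$. Therefore $0\le\rho_k\le bkL_k/2$. Also
$$0\le L_k-L_{k+1}=\frac{\log(1+1/k)}{L_k+L_{k+1}}\le\frac1{kL_k}.$$
Thus $\rho_k\Delta^2\rho_k\ge-b^2/4$, and (A.3) holds.

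If $k\le(K+1)/2$, then $L_k>1.3$, and $\rho_k\ge bk(L_k-1)/2\ge bkL_k/14$. For larger $k$,
$$\rho_k\ge\rho_{\lceil K/2\rceil}\ge\frac{3bK}{40}\ge\frac b{14}\,k\sqrt{\log(\mathrm eK/k)}.$$
The two measurements given by Lemma A.2 satisfy $\|A^*(y-y')\|=\gamma b$. The kernel component of the difference of their paths has norm $\gamma\rho_k$. ∎

### The proof of Theorem 3.3

(a) If $B$ is a projection, then $BC=0$ and $BA^*=A^*$. Hence $B\xi_k=A^*y$ along every path.

Define $S_k(\xi)$ as the first point of the least-action path of length $K-k+1$ with initial point $\xi$ and measurement $A\xi$. The first input of this auxiliary problem is $C\xi+B\xi=\xi$. If $\xi$ is the $k$-th input along $\hat x(y)$, then $A^*A\xi=A^*y$. The auxiliary action is then the sum of terms $k,\dots,K$ of the original action. Its minimizer must be the tail of $\hat x(y)$, so $S_k(\xi)=\hat x_k(y)$.

Theorem 3.2(a) gives $\operatorname{Lip}(S_k)\le2+16\sqrt{\log(\mathrm eK)}$.

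For sharpness, train on the two measurements of Theorem 3.2(b). Here $b=1$, so their first inputs differ by $\|A^*(y-y')\|$ in norm. Every minimizer therefore has $\operatorname{Lip}(S_1)\ge\sqrt{\log(\mathrm eK)}/14$.

(b) Choose an eigenvalue $b\in(0,1)$ of $B$, and let $K\ge4$. In Lemma A.2, set
$$s_1=-\frac b{1-b},\qquad s_2=-\frac1{(1-b)^2},\qquad s_k=\frac12\quad(k\ge3).$$
Then $m_1=0$, and $m_k\ge b^2/4$ for $k\ge4$.

Put $\rho_1=0$ and $\rho_2=1$. Choose $\rho_3>\rho_2$ and then $\rho_4>\rho_3$ so large that (A.3) holds for $k=2,3$. Continue by
$$\rho_{k+1}-\rho_k=\max\Big\{0,\ \rho_k-\rho_{k-1}-\frac{b^2}{4\rho_k}\Big\},\qquad k\ge4.$$
This ensures (A.3) for $k\ge4$. The increments are nonincreasing from this point on, so $\rho_k=O(k)$ and $\sum_{k\ge4}1/\rho_k=\infty$. Hence the increments eventually vanish, and $\rho_{K+1}=\rho_K$ for all large $K$.

Apply Lemma A.2, and let $\mathbb P_y$ be uniform on its two measurements. Since $(1-b)s_1+b=0$ and $\rho_1=0$, the two least-action paths have the same input $\xi_2$. Their second points differ by at least $\gamma$.

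By Theorem 3.1, an excess loss of $\varepsilon$ gives $\|x_k-\hat x_k\|\le2\sqrt{k\varepsilon}$ at both measurements. So $S_2$ maps two inputs at distance at most $4\sqrt\varepsilon$ to outputs at distance at least $\gamma-4\sqrt{2\varepsilon}$. This is impossible for $\varepsilon=0$, and it gives the stated bound for small $\varepsilon>0$. ∎

### The proof of Theorem 3.4

Take $d_k=\hat x_k-x^\dagger$ and $n=y^\delta-Ax^\dagger$. By (3.1) and $d_{\mathcal M}(x^\dagger)=0$,
$$\langle w_k,d_k\rangle\ge d_{\mathcal M}(\hat x_k)+\lambda H_k. \tag{A.6}$$
We have $G_k,H_k\ge-\delta^2/4$, and
$$2G_k=\|Bd_k\|^2+\|Bd_k-g\|^2-\|g\|^2,\qquad2H_k=\|Ad_k\|^2+\|Ad_k-n\|^2-\|n\|^2. \tag{A.7}$$
Put $\Phi(x)=d_{\mathcal M}(x)+\frac12\|T(x-x^\dagger)\|^2$. For both values of $\lambda$, Lemma A.1 gives
$$r_k\Delta^2r_k\ge\Phi(\hat x_k)-\delta^2,\qquad1\le k\le K. \tag{A.8}$$

*Step 1: a lower bound on the second difference.* By hypothesis, $\varepsilon>\omega_T(2\delta)$ and $\varepsilon\ge2\delta$. By convexity, the supremum defining $\kappa_T(\varepsilon)$ may be restricted to $\|d\|=\varepsilon$. Hence
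$$2\delta\,\kappa_T(\varepsilon)\le\varepsilon. \tag{A.9}$$

Fix $t\in[\varepsilon,1]$ and put $s=t/(2\kappa_T(t))$. Then $\delta\le s\le t/2\le\frac12$. We claim that $\Phi(x)\ge2s^2$ whenever $\|x-x^\dagger\|=2t$.

This is clear if $d_{\mathcal M}(x)\ge s$. Otherwise $p=P_{\mathcal M}x$ satisfies $\|p-x^\dagger\|\ge3t/2$. Then $\|T(p-x^\dagger)\|\ge3s$, so $\|T(x-x^\dagger)\|\ge2s$, which proves the claim.

The function $\Phi$ is convex and vanishes at $x^\dagger$. Thus $\Phi(x)-\delta^2\ge s^2\|x-x^\dagger\|/(2t)$ whenever $\|x-x^\dagger\|\ge2t$. By (A.2) and (A.8),
$$r_k>2t\quad\Longrightarrow\quad\Delta^2r_k\ge a:=\frac t{8\kappa_T(t)^2}. \tag{A.10}$$

*Step 2: descent through the scales.* Suppose $r_k>2t$ for some $1\le k\le K$. Then $r_{k+1}\le r_k$. Otherwise (A.10) would make all later increments positive, contradicting $r_{K+1}=r_K$.

Backward induction now gives $r_{k-j}-r_{k-j+1}\ge ja$, and so $r_{k-j}>aj^2/2$, for $1\le j\le k$. Consequently, for $\Lambda>0$,
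$$r_i\le\Lambda\quad\Longrightarrow\quad r_k\le2t\ \text{ for }\ i+4\kappa_T(t)\sqrt{\Lambda/t}\le k\le K.$$

Apply this first with $i=0$, $t=1$ and $\Lambda=D$. That takes at most $5\sqrt D\,\kappa_T(1)$ layers. Then apply it with $\Lambda=4t$ to the values $t=2^j\varepsilon\le1$, in decreasing order. Each application takes at most $9\kappa_T(t)$ layers. Therefore
$$r_k\le2\varepsilon\qquad\text{for }N_T(\varepsilon)-1\le k\le K. \tag{A.11}$$

*Step 3: the full norm.* If $N_T(\varepsilon)\le k\le K$, then $r_{k-1},r_k,r_{k+1}\le2\varepsilon$. Hence $r_k\Delta^2r_k\le2\varepsilon^2$. By (A.8),
$$\|Bd_k\|^2\le\|Td_k\|^2\le4\varepsilon^2+2\delta^2\le9\varepsilon^2.$$
Now (A.2) gives $\|d_k\|\le5\varepsilon$. ∎

### The proof of Theorem 3.5

The upper bounds for $K_0$ and $K_1$ follow from Theorem 3.4 at accuracy $\varepsilon/5$, with $\delta=0$ and $D=\max\{1,\sup_{\mathcal M}\|x\|\}$.

For the upper bound on $K_{\rm ne}$, use the projected Landweber iteration $S_k=P_{\mathcal M}$. By (2.4), its error is nonincreasing. After the first step, the squared error contracts by the factor $1-\bar\kappa_A(\varepsilon)^{-2}$ as long as the error is at least $\varepsilon$. This gives the bound.

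The lower bounds use the usual conflict between accuracy and stability; compare [14]. Let $x,x'\in\mathcal M$, and suppose $d=x-x'$ has norm at least $4\varepsilon$. If there is no such pair, the bounds are trivial.

An $\varepsilon$-accurate network has outputs at $Ax$ and $Ax'$ that differ by at least $\|d\|/2$. For nonexpansive modules, (2.5) gives
$$\|d\|^2\le4(K+\|R\|^2)\|Ad\|^2.$$
For the trained network, Theorem 3.2(a) and $\|RAd\|\le\|R\|^2\|Bd\|$ give
$$\|d\|\le32(K+\|R\|^2)\|Bd\|.$$
Taking the supremum over all such pairs completes the proof. ∎

### The proof of Theorem 3.6

(a) We keep the notation of the proof of Theorem 3.4. We first find $\theta>0$ such that, whenever (2.2) fails at a layer $k<K$,
$$r_k\Delta^2r_k\ge\theta\delta^2. \tag{A.12}$$
Since $\eta\le1$, failure implies $\|Ad_k-n\|^2+d_{\mathcal M}(\hat x_k)>\tau^2\delta^2$.

If $\lambda=1$, then Lemma A.1, (A.6), (A.7) and $G_k\ge-\delta^2/4$ give (A.12) with $\theta=\tau^2/2-3/4$.

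If $\lambda=0$, put $\sigma=1/\|A^\dagger\|\le\|A\|$. Write $n=n_1+n_2$, with $n_1$ in the range of $A$ and $n_2$ orthogonal to it. Then
$$\|Bd_k-g\|^2\ge\sigma^2\big(\|Ad_k-n\|^2-\|n_2\|^2\big),\qquad\|g\|\le\|A\|\|n_1\|.$$
By (A.7), $2G_k\ge\sigma^2\|Ad_k-n\|^2-\|A\|^2\delta^2$. This gives (A.12) with $\theta=(\sigma^2\tau^2-\|A\|^2)/2$.

Take $\varepsilon=2\|A^\dagger\|\Omega$ if $\lambda=0$, and $\varepsilon=2\Omega$ if $\lambda=1$. By (2.3), Theorem 3.4 applies for small $\delta$, with $D=1+\|x^\dagger\|+\|R\|$. Put
$$i=\lceil N_T(\varepsilon)\rceil,\qquad m=\big\lfloor\sqrt{8/\theta}\,\varepsilon/\delta\big\rfloor+1.$$
By (A.9) and monotonicity of $\kappa_T$, we have $i+2m\le k_\delta$ for a suitable $c$.

If (2.2) failed for all $i<k<i+2m$, then (A.11) and (A.12) would imply
$$4\varepsilon\ge r_i-2r_{i+m}+r_{i+2m}\ge m^2\,\frac{\theta\delta^2}{2\varepsilon}>4\varepsilon.$$
Hence $k_*\le k_\delta$.

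Finally, let $p=P_{\mathcal M}\hat x_{k_*}$. Criterion (2.2) gives
$$\|\hat x_{k_*}-p\|\le\tau^2\delta^2/\eta,\qquad\|A(p-x^\dagger)\|\le(1+\tau+\tau^2\delta/\eta)\,\delta.$$
Thus $\|\hat x_{k_*}-x^\dagger\|\le c\,\Omega$, after enlarging $c$.

(b) *Step 1: the data set.* Since the range is not closed, the spectrum of $B$ contains arbitrarily small positive numbers. Choose positive spectral points $\mu_1,\nu_1,\mu_2,\nu_2,\dots$, in this order, with
$$\mu_1\le\tfrac14,\qquad\nu_j\le\mu_j^2/40,\qquad\mu_{j+1}<\nu_j/4.$$
In Step 4 we impose one more upper bound on $\nu_j$, which depends only on $\alpha$, $j$ and $\mu_j$.

Let $p_j$ and $q_j$ be unit vectors in the spectral subspaces of $[\mu_j/2,2\mu_j]$ and $[\nu_j/2,2\nu_j]$, respectively. All these subspaces are mutually orthogonal and invariant under $B$. Define
$$v_j=q_j+\nu_jp_j,\qquad\rho_j=2^{-j-4}\nu_j^{\alpha/(2-2\alpha)},$$
$$x^\dagger=-\sum_j\rho_jv_j,\qquad\mathcal M=x^\dagger+\Big\{\sum_jt_jv_j:0\le t_j\le\rho_j\Big\}.$$
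The set $\mathcal M$ is compact and convex, contains $x_0=0$, and has diameter at most $1/8$. We have
$$m_j:=\langle Cv_j,v_j\rangle\in[\tfrac12,2],\qquad P_j:=\|Bv_j\|^2\in[\tfrac14\nu_j^2,5\nu_j^2],\qquad Q_j:=\|Av_j\|^2\in[\tfrac12\nu_j,3\nu_j].$$
For $d=\sum_jt_jv_j$ with $|t_j|\le\rho_j$, Hölder's inequality gives
$$\|d\|^2\le2\Big(\sum_j\nu_jt_j^2\Big)^\alpha\Big(\sum_j\rho_j^2\nu_j^{-\alpha/(1-\alpha)}\Big)^{1-\alpha}\le4\|Ad\|^{2\alpha}.$$

*Step 2: the noise.* Fix $j$ and put
$$\zeta=\frac{\rho_jP_j}{\nu_j\|Bp_j\|^2},\qquad n=\zeta Ap_j,\qquad y_j=Ax^\dagger+n.$$
Then
$$0<\delta_j\le\zeta\le20\rho_j\nu_j/\mu_j^2\le\rho_j/2. \tag{A.13}$$
The vector $g=\zeta Bp_j$ satisfies $\langle g,Bv_j\rangle=\rho_jP_j$ and $0\le\langle g,v_j\rangle\le\zeta\nu_j\le\rho_jQ_j$. It is orthogonal to $v_i$ and $Bv_i$ for $i\ne j$.

*Step 3: the least-action path.* Fix $K$. We seek a path $x^\dagger+d_k$ with $d_k=\sum_it_{i,k}v_i$ and $t_{i,0}=\rho_i$, such that $w_k\perp v_i$ for all $i$ and $k$. By (A.1), these conditions decouple into
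$$m_i\Delta^2t_{i,k}=P_it_{i,k}-\langle g,Bv_i\rangle\quad(k<K),\qquad m_i(t_{i,K-1}-t_{i,K})=Q_it_{i,K}-\langle g,v_i\rangle.$$

For $i\ne j$ the system is homogeneous. Solving backward from a positive terminal value gives a positive sequence that decreases in $k$. After normalization, $0<t_{i,k}\le\rho_i$.

For $i=j$ we drop the index. Define $\theta>0$ by $2\sinh(\theta/2)=\sqrt{P/m}$. The solution is
$$t_k=\rho-s\,\frac{\sinh k\theta}{\sinh K\theta},\qquad\text{where}\qquad s\Big[Q+m\Big(1-\frac{\sinh(K-1)\theta}{\sinh K\theta}\Big)\Big]=\rho Q-\langle g,v\rangle.$$
The right-hand side of the last equation lies in $[0,\rho Q]$. Since $\theta\le\sqrt{P/m}\le1$,
$$m\Big(1-\frac{\sinh(K-1)\theta}{\sinh K\theta}\Big)\ge m(1-\mathrm e^{-\theta})=\mathrm e^{-\theta/2}\sqrt{mP}\ge\frac\nu5\ge\frac Q{15}.$$
Thus $0\le s\le15\rho/16$, and $\rho_j/16\le t_{j,k}\le\rho_j$ for all $k$.

The path therefore lies in $\mathcal M$. Each $w_k$ is orthogonal to $\mathcal M-\mathcal M$, and $\|w_k\|\le4\operatorname{diam}\mathcal M+2\delta_j\le1$. Hence $w_k\in\partial d_{\mathcal M}(x^\dagger+d_k)$. By (3.1), this path is $\hat x(y_j)$.

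*Step 4: the lower bounds.* For all $K$ and all $k\le K$,
$$\|d_k\|\ge\frac{\rho_j}{16},\qquad\|Ad_k\|\ge\frac{\rho_j}{16}\sqrt{\frac{\nu_j}2}.$$
By (A.13), $\|Ad_k\|/\delta_j\ge\mu_j^2/(320\sqrt{2\nu_j})$. By (A.13) and the definition of $\rho_j$, we also have $\delta_j^{\alpha/(2-\alpha)}\le c_j\rho_j$, where $c_j$ depends only on $\alpha$, $j$ and $\mu_j$.

Choose $\nu_j$ so small that $\mu_j^2/(320\sqrt{2\nu_j})\ge j+1$ and $c_j\delta_j^{1/j}\le1/16$. Then $\|Ad_k-n\|\ge j\delta_j$ and $\|d_k\|\ge\delta_j^{\alpha/(2-\alpha)+1/j}$. ∎
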